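\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A short proof of the mixing bound for the generalized Rosenthal walk on $SO(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that a product of independent rotations in uniformly random two-planes mixes on $SO(n)$, $n\ge3$, in $\cO(n\log n)$ steps in total variation. The angles may be independent and uniform, or all equal to a fixed $\theta\notin2\pi\Z$, in which case the constant depends on $\theta$. This contains Jiang's $\cO(n^3)$ bound. The order $n\log n$ is already known, with a sharp constant that we do not recover; our contribution is the proof. We compute the character ratio on a highest weight vector and apply Hadamard's inequality, which bounds the ratio by a power of the volume of an ellipsoid. One estimate covers all representations, and no character formula, dimension formula or branching rule is needed.
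\end{abstract}

Fix $n\ge3$. Choose a uniform unit vector $u\in\R^n$, then a uniform unit vector $v\in u^\perp$. Let $R$ rotate the plane with oriented basis $(u,v)$ through the angle $\theta$ and fix its orthogonal complement. The law $\mu_\theta$ of $R$ is the uniform measure on a conjugacy class of $SO(n)$, and it is invariant under conjugation by all of $O(n)$. We study the walk $X_t=R_1\cdots R_t$, where, given angles $\theta_1,\theta_2,\ldots$, the steps $R_j$ are independent with laws $\mu_{\theta_j}$. A constant angle gives the \emph{Rosenthal walk}, and independent uniform angles give the \emph{uniform Rosenthal walk}. We will show that $X_t$ is close in law to the Haar measure $U$ once $\sum_{j\le t}\sin^2(\theta_j/2)$ exceeds a constant multiple of $n\log n$ (Theorem~\ref{thm:main}).

Rosenthal \cite{Rosenthal} proved a lower bound of order $n\log n$ for a fixed angle, and a matching upper bound for $\theta=\pi$. Jiang \cite{Jiang} gave the bound $\cO(n^3)$ for uniform angles and for the other nonzero fixed angles. His argument, written for odd $n$, combines Rosenthal's character estimates with branching rules and divides the representations into three regimes. Hough and Jiang \cite{HJ} then proved cutoff for odd $n$, for both fixed and random angles, by saddle point analysis of a contour integral for the characters. Recently Avni, Glazer, Keevash and Lifshitz \cite{AGKL} obtained character bounds for the classical compact groups of large rank, which give cutoff for a fixed angle in both parities of $n$. These last two papers prove much more than we do. Their arguments are long, and they too use different methods for representations of different sizes. The proof below takes from representation theory only Schur's lemma, the Plancherel theorem and the theorem of the highest weight.

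Write $\|\mu-U\|_{\TV}=\sup_A|\mu(A)-U(A)|$, and let $\|\mu-U\|_2$ be the $\cL^2(U)$ norm of $d\mu/dU-1$. By Cauchy--Schwarz, $\|\mu-U\|_{\TV}\le\frac12\|\mu-U\|_2$. If $\rho$ is an irreducible unitary representation of dimension $d_\rho$ and $R$ has law $\mu_\theta$, then Schur's lemma gives $\E\rho(R)=r_\rho(\theta)I$. The scalar $r_\rho(\theta)$ is the character ratio $\Tr\rho(R)/d_\rho$, but it can just as well be read off from a single vector:
\begin{equation}\label{eq:schur}
r_\rho(\theta)=\E\ip{\rho(R)w}{w}\qquad\text{for every unit vector }w.
\end{equation}
The Plancherel theorem gives
\begin{equation}\label{eq:planch}
\|\mu_{\theta_1}*\cdots*\mu_{\theta_t}-U\|_2^2=\sum_{\rho\ne1}d_\rho^2\prod_{j=1}^t|r_\rho(\theta_j)|^2,
\end{equation}
and the density exists whenever the sum is finite.

We recall the form that the theorem of the highest weight takes for $SO(n)$ \cite[Chapter 5]{GW}. Put $m=\lfloor n/2\rfloor$ and
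\[
z_p=\frac{e_{2p-1}+ie_{2p}}{\sqrt2}\in\C^n,\qquad 1\le p\le m.
\]
These vectors are orthonormal for the Hermitian inner product, which we extend to exterior powers by $\ip{x_1\wedge\cdots\wedge x_k}{y_1\wedge\cdots\wedge y_k}=\det(\ip{x_p}{y_q})$ and to tensor products multiplicatively. For integers $\lambda_1\ge\cdots\ge\lambda_m\ge\lambda_{m+1}=0$, the unit tensor
\begin{equation}\label{eq:w}
w_\lambda=\bigotimes_{k=1}^m(z_1\wedge\cdots\wedge z_k)^{\otimes(\lambda_k-\lambda_{k+1})}
\end{equation}
is a highest weight vector of weight $\lambda$, so its $SO(n)$-orbit spans an irreducible representation $\rho_\lambda$. Every irreducible representation is either some $\rho_\lambda$ or, when $n$ is even, some $\rho_\lambda$ composed with conjugation by $\diag(1,\ldots,1,-1)$. This conjugation preserves $\mu_\theta$, so it changes neither the dimension $d_\lambda$ nor the ratio $r_\lambda(\theta)$. Hence the sum in \eqref{eq:planch} is at most twice the corresponding sum over the $\rho_\lambda$ with $\lambda\ne0$.

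Note that $z_p$ occurs exactly $\lambda_p$ times in \eqref{eq:w}. We will use this to bound both $r_\lambda(\theta)$ and $d_\lambda$ by powers of
\[
Q_\lambda=\prod_{p=1}^m\Big(1+\frac{\lambda_p}{n}\Big).
\]
Bernoulli's inequality will appear in both of its forms: for $x\ge0$, we have $(1+x)^s\le1+sx$ if $0\le s\le1$, and $(1+x)^s\ge1+sx$ if $s\ge1$.

The first lemma is deterministic. It bounds the modulus of the integrand in \eqref{eq:schur} for $w=w_\lambda$, and this will suffice: we never need cancellation in the average. Let $J$ be the real skew-symmetric matrix with $Je_{2p-1}=e_{2p}$ and $Je_{2p}=-e_{2p-1}$ for $p\le m$, and with $Je_n=0$ if $n$ is odd.

\begin{lemma}\label{lem:point}
Let $u,v\in\R^n$ be orthonormal, and let $R$ rotate their plane through the angle $\theta$. Set
\[
\sigma=|\sin(\theta/2)|,\qquad \tau=\ip{Ju}{v}\in[-1,1],\qquad S(u)=\sum_{p=1}^m\lambda_p(u_{2p-1}^2+u_{2p}^2).
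\]
Then
\[
|\ip{\rho_\lambda(R)w_\lambda}{w_\lambda}|\le\exp\big(-\tfrac14\sigma^2(1-\tau^2)S(u)\big).
\]
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection of $\C^n$ onto the span of $z_1,\ldots,z_m$. Row $p$ of the matrix $(\ip{Rz_p}{z_q})_{p,q\le k}$ has length at most $|PRz_p|$. By Hadamard's inequality, the modulus of a determinant is at most the product of the lengths of the rows. Therefore
\begin{equation}\label{eq:had}
|\ip{\rho_\lambda(R)w_\lambda}{w_\lambda}|
=\prod_{k=1}^m\big|\det(\ip{Rz_p}{z_q})_{p,q\le k}\big|^{\lambda_k-\lambda_{k+1}}
\le\prod_{p=1}^m|PRz_p|^{\lambda_p}.
\end{equation}

Fix $p$ and let $y=Rz_p-z_p$. The map $R-I$ is $2\sigma$ times an isometry on the plane of $u$ and $v$, and it vanishes on the orthogonal complement. So $y=\alpha u+\beta v$ for some $\alpha,\beta\in\C$, and
\[
|y|^2=4\sigma^2\big(|\ip{z_p}{u}|^2+|\ip{z_p}{v}|^2\big)\ge2\sigma^2(u_{2p-1}^2+u_{2p}^2).
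\]
Since $J$ is skew-symmetric, $|\ip{Jy}{y}|=|\tau|\,|\alpha\bar\beta-\bar\alpha\beta|\le|\tau|\,|y|^2$. The Hermitian matrix $iJ$ has norm $1$ and fixes $z_1,\ldots,z_m$, so $I-P\ge\frac12(I-iJ)$. As $(I-P)z_p=0$, we obtain
\[
1-|PRz_p|^2=|(I-P)y|^2\ge\frac{1-|\tau|}{2}\,|y|^2\ge\frac{1-\tau^2}{4}\,|y|^2.
\]
Thus $|PRz_p|\le\exp\big(-\frac14\sigma^2(1-\tau^2)(u_{2p-1}^2+u_{2p}^2)\big)$. Substitute this in \eqref{eq:had}.
\end{proof}

Averaging over $v$ and then over $u$ gives the character bound.

\begin{lemma}\label{lem:ratio}
For every $\lambda$ and every $\theta$, we have $|r_\lambda(\theta)|\le Q_\lambda^{-\sigma^2/6}$, where $\sigma=|\sin(\theta/2)|$.
\end{lemma}

\begin{proof}
First fix $u$, and write $S=S(u)$. The vector $Ju$ lies in $u^\perp$ and has length at most $1$. Choose orthonormal coordinates on $u^\perp$ in which $Ju$ lies on the last axis, and realize $v$ as $G/|G|$ for a standard Gaussian vector $G=(G_1,\ldots,G_{n-1})$. Put
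\[
Y=\frac{G_1^2+\cdots+G_{n-2}^2}{n-1}.
\]
Since $|G|^2$ is independent of $v$ and has mean $n-1$, we have $\E[Y\mid v]=1-G_{n-1}^2/|G|^2\le1-\tau^2$. Jensen's inequality now gives
\[
\E_v\,e^{-\sigma^2(1-\tau^2)S/4}\le\E\,e^{-\sigma^2SY/4}
=\Big(1+\frac{\sigma^2S}{2(n-1)}\Big)^{-(n-2)/2}
\le\Big(1+\frac Sn\Big)^{-n\sigma^2/12}.
\]
The last step uses Bernoulli's inequality with $s=\sigma^2/2$, and $n-2\ge n/3$.

To average over $u$, consider the ellipsoid $\{x\in\R^n:|x|^2+S(x)/n\le1\}$. Its radius in the direction $u$ is $(1+S(u)/n)^{-1/2}$. Its semi-axes are the numbers $(1+\lambda_p/n)^{-1/2}$, each taken twice, together with $1$ if $n$ is odd. Computing its volume, relative to the unit ball, in these two ways yields
\[
\E_u\Big(1+\frac{S(u)}n\Big)^{-n/2}=Q_\lambda^{-1}.
\]
By \eqref{eq:schur}, Lemma~\ref{lem:point} and the concavity of $x\mapsto x^{\sigma^2/6}$,
\[
|r_\lambda(\theta)|\le\E_u\bigg[\Big(1+\frac{S(u)}n\Big)^{-\frac n2\cdot\frac{\sigma^2}{6}}\bigg]\le Q_\lambda^{-\sigma^2/6}.\qedhere
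\]
\end{proof}

For the dimension it is enough to count monomials.

\begin{lemma}\label{lem:dim}
For every $\lambda$, we have $d_\lambda\le Q_\lambda^{2n\log n}$.
\end{lemma}

\begin{proof}
By \eqref{eq:w}, $\rho_\lambda(g)w_\lambda$ is a tensor-valued polynomial in the coordinates of $gz_1,\ldots,gz_m$, homogeneous of degree $\lambda_p$ in the $n$ coordinates of $gz_p$. All its values lie in the span of its coefficients, of which there is one for each monomial. Hence, by Bernoulli's inequality,
\[
d_\lambda\le\prod_{p=1}^m\binom{\lambda_p+n-1}{n-1}
=\prod_{p=1}^m\prod_{j=1}^{n-1}\Big(1+\frac{\lambda_p}j\Big)
\le\prod_{j=1}^{n-1}Q_\lambda^{n/j}.
\]
Finally, $\sum_{j<n}1/j\le1+\log n\le2\log n$ for $n\ge3$.
\end{proof}

\section{Upper bound on the mixing time for fixed and random angles}

The uniform Rosenthal walk is the uniformized variant of the Rosenthal and Kac walks considered in \cite{Jiang}; it is called the uniform plane Kac walk in \cite{HJ}. Kac's original walk rotates only coordinate planes. It is not conjugation invariant and is treated neither in \cite{Jiang} nor here; see \cite{PS,Liu,Jiang26} for recent work on it.

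Since Lemma~\ref{lem:ratio} holds for all angles, however small, we can treat an arbitrary sequence of angles at once. Random angles are then handled by conditioning.

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $c\ge0$, and let $\nu_t$ be the law of $X_t$.
\begin{enumerate}[(a)]
\item If the angles are deterministic and $\sum_{j=1}^t\sin^2(\theta_j/2)\ge18n(\log n+c)$, then
\[
2\|\nu_t-U\|_{\TV}\le\|\nu_t-U\|_2\le3e^{-c}.
\]
In particular, this holds for the Rosenthal walk with a fixed angle $\theta\notin2\pi\Z$ when $t\ge18n(\log n+c)/\sin^2(\theta/2)$.
\item If the angles are independent and identically distributed with $b=\E\sin^2(\theta_1/2)>0$, and $t\ge36n(\log n+c)/b$, then
\[
\|\nu_t-U\|_{\TV}\le2e^{-c}.
\]
In particular, this holds for the uniform Rosenthal walk when $t\ge72n(\log n+c)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $T=\sum_{j=1}^t\sin^2(\theta_j/2)$.

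(a) Put $a=2\log n+6c$, so that $a\ge2$. Lemmas~\ref{lem:ratio} and~\ref{lem:dim} and Bernoulli's inequality give
\[
d_\lambda^2\prod_{j=1}^t|r_\lambda(\theta_j)|^2\le Q_\lambda^{4n\log n-T/3}\le Q_\lambda^{-na}\le\prod_{p=1}^m(1+\lambda_p)^{-a}.
\]
We sum the right side over all nonzero $m$-tuples of nonnegative integers, monotone or not. By \eqref{eq:planch} and the remarks following \eqref{eq:w},
\[
\|\nu_t-U\|_2^2\le2\big((1+\varepsilon)^m-1\big),\qquad\text{where }\varepsilon=\sum_{k\ge2}k^{-a}.
\]
Here
\[
\varepsilon\le2^{-a}+\int_2^\infty x^{-a}\,dx\le3\cdot2^{-a}\le3e^{-a/2}\le\frac{3e^{-2c}}n,
\]
so $m\varepsilon\le\frac32e^{-2c}$. Since $e^x-1\le3x$ on $[0,\frac32]$, it follows that $\|\nu_t-U\|_2^2\le6m\varepsilon\le9e^{-2c}$.

(b) Condition on the angles. Part (a) applies on the event $T\ge tb/2$, so
\[
\|\nu_t-U\|_{\TV}\le\tfrac32e^{-c}+\PP(T<tb/2).
\]
Since $e^{-x}\le1-(1-1/e)x$ on $[0,1]$, Markov's inequality gives
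\[
\PP(T<tb/2)\le e^{tb/2}\,\E e^{-T}\le e^{tb/2-(1-1/e)tb}\le e^{-tb/8}\le\tfrac12e^{-c}.
\]
For uniform angles, $b=\frac12$.
\end{proof}

By the invariance of $U$, the same bounds hold from every starting point. Thus the uniform Rosenthal walk and each Rosenthal walk with a fixed angle $\theta\notin2\pi\Z$, including $\theta=\pi$, mix in $\cO(n\log n)$ steps, and a fortiori in $\cO(n^3)$ steps, whether $n$ is even or odd. For $\theta\in2\pi\Z$ the walk does not move. The order $n\log n$ cannot be lowered, but our constants are not sharp: for odd $n$ and a fixed law of the angle, the cutoff occurs at $(1+o(1))\,n\log n/(4b)$ \cite[Theorem 1.1]{HJ}.

\section{Acknowledgement}

The reduction to the sum \eqref{eq:planch} is the method of Diaconis and Shahshahani \cite{DS}, which Rosenthal \cite{Rosenthal} brought to $SO(n)$. Identity \eqref{eq:schur} is classical. For a highest weight vector it is the group case of the compact analogue of Harish-Chandra's integral formula, which Clerc \cite{Clerc} used to find the asymptotics of spherical functions on a fixed symmetric space. Conditioning on the angles before passing to $\cL^2$ is done in \cite{Jiang} and \cite{HJ}. The summation in Theorem~\ref{thm:main}(a) follows the pattern of \cite[Propositions 3.1 and 3.2]{HJ}, with $Q_\lambda$ in the role that the dimension plays there. No estimate from these papers is used in the proof.

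\begin{thebibliography}{10}

\bibitem{AGKL}
Nir Avni, Itay Glazer, Peter Keevash, and Noam Lifshitz.
\newblock Character estimates in compact {L}ie groups and $L^q$-mixing of word measures.
\newblock arXiv:2612.09211, 2026.

\bibitem{Clerc}
Jean-Louis Clerc.
\newblock Fonctions sph\'eriques des espaces sym\'etriques compacts.
\newblock {\em Trans. Amer. Math. Soc.}, 306(1):421--431, 1988.

\bibitem{DS}
Persi Diaconis and Mehrdad Shahshahani.
\newblock Generating a random permutation with random transpositions.
\newblock {\em Z. Wahrsch. Verw. Gebiete}, 57(2):159--179, 1981.

\bibitem{GW}
Roe Goodman and Nolan~R. Wallach.
\newblock {\em Representations and invariants of the classical groups}.
\newblock Cambridge University Press, Cambridge, 1998.

\bibitem{HJ}
Bob Hough and Yunjiang Jiang.
\newblock Cut-off phenomenon in the uniform plane {K}ac walk.
\newblock {\em Ann. Probab.}, 45(4):2248--2308, 2017.
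\newblock Results are numbered as in arXiv:1211.2031.

\bibitem{Jiang}
Yunjiang Jiang.
\newblock Mixing time of generalized {R}osenthal walk on $SO(n)$.
\newblock arXiv:1110.5394, 2011.

\bibitem{Jiang26}
Yunjiang Jiang.
\newblock Resolvent characteristics and quadratic mixing of {K}ac's walk on $SO(n)$.
\newblock arXiv:2609.08018, 2026.

\bibitem{Liu}
Tianle Liu.
\newblock Kac's walk on rotation matrices mixes in $\Theta(n^2)$ steps: a proof discovered with {AI}.
\newblock arXiv:2608.29403, 2026.

\bibitem{PS}
Natesh~S. Pillai and Aaron Smith.
\newblock Kac's walk on rotation matrices mixes in $n^2\log n$ steps.
\newblock arXiv:2604.23828, 2026.

\bibitem{Rosenthal}
Jeffrey~S. Rosenthal.
\newblock Random rotations: characters and random walks on ${\rm SO}(N)$.
\newblock {\em Ann. Probab.}, 22(1):398--423, 1994.

\end{thebibliography}

\end{document}
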